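# Local nonreciprocal shepherding into arbitrary smooth patterns, uniformly in the system size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Field theories of shepherding suggest that local decisions of herders can organize a population of targets on a macroscopic scale. They leave open which patterns can be obtained, and whether the agents follow the mean-field prediction. We answer both questions for an explicit decision rule, which is matched to the short-range repulsion felt by the targets and uses neither memory nor communication. Consider Brownian targets that do not interact with one another, in a periodic box of dimension one or two, with herders at least as noisy as the targets. We prove that the rule drives the targets from any initial state to any prescribed smooth positive macroscopic density, static or slowly moving. The remaining relative entropy per target is at most inversely proportional to the herder density. This bound is independent of the box size, holds for all later times, and persists under an unknown smooth drift of diffusive strength. No mean-field closure is used. For interacting targets, static patterns and sufficiently many herders, we prove a weaker, time-averaged bound on the Fisher information, which is uniform in the box size in one dimension and for hard discs in two.

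## I. Introduction

Many control problems involve agents that cannot be actuated at all. In shepherding, a population of *targets* moves at random and is repelled by nearby *herders*, and only the herders can be programmed. The problem is especially hard when the targets have no cohesion and each herder sees only its immediate surroundings [2]. Any order on the scale of the whole system must then emerge from local encounters.

Lama, di Bernardo and Klapp [1] proposed a continuum description of this process. From a mean-field closure and a gradient expansion they obtained, for the densities of targets and herders,

$$\partial_t\rho^{\rm T}=\nabla\cdot\big[D^{\rm T}(\rho^{\rm T})\nabla\rho^{\rm T}+\tilde k\,\rho^{\rm T}\nabla\rho^{\rm H}\big],\tag{1}$$

$$\partial_t\rho^{\rm H}=\nabla\cdot\big[D^{\rm H}(\rho^{\rm H})\nabla\rho^{\rm H}-v_1(x)\rho^{\rm H}\rho^{\rm T}-v_2\,\rho^{\rm H}\nabla\rho^{\rm T}\big].\tag{2}$$

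The term with $v_1$ expresses the goal-directed decisions of the herders. By varying it at constant $v_2$, they found numerically containment, expulsion, stripes and travelling patterns, and they proposed $v_1$ and $v_2$ as control inputs. This raises a design problem. Given a pattern, is there a local decision rule that produces it? Does the rule work for the agents themselves, in a system much larger than their sensing range?

Existing guarantees address other settings. Leader–follower controllers are analysed at the level of densities, and compute the leaders' motion from global density information [3,4]. When every agent is actuated, global information can be replaced by communication [5] or, in the continuum, by local derivatives of the density [6]. For finitely many actuated agents with mean-field interactions, Kalise, Moschen and Pavliotis [7] prove local stabilization over exponentially long times, using broadcast moments. A recent review names guarantees for finite populations as the leading open challenge [8]. We know of no earlier guarantee for indirect, purely local density control that survives the thermodynamic limit.

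We consider $N_T$ targets and $N_H$ herders in the periodic box $\Lambda=(\mathbb R/L\mathbb Z)^d$, with mean densities $n_T=N_T/L^d$ and $n_H=N_H/L^d$. The unit of length is the range of the repulsive potential $\kappa k$. The positions obey

$$dT_a=\Big[-\kappa\sum_i\nabla k(T_a-H_i)+F(T_a,t)\Big]dt+\sqrt{2D_T}\,dB_a,\tag{3}$$

$$dH_i=u_i\,dt+\sqrt{2D_H}\,dB_i,\tag{4}$$

with independent Brownian motions. The drift $F$ is unknown to the herders. Let $\rho^*$ be the desired probability density of the targets, and put $W=-\log\rho^*$. Our decision rule is

$$u_i=\kappa\sum_a\big[\nabla k(H_i-T_a)+k(H_i-T_a)\,\nabla W(T_a,t)\big].\tag{5}$$

The first term pursues each visible target exactly as fast as that target flees from the herder. The second moves the herder towards lower desired density, that is, behind the target. The rule does not involve $F$, $D_T$, the population sizes or the other herders. A herder that sees no target simply diffuses.

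For the linear repulsion of [1] one has $k\propto(1-|x|)_+^2$, and a target at distance $r<1$ contributes a positive multiple of
$$-\big(H_i-T_a-\tfrac12r(1-r)\nabla W(T_a)\big).$$
This is the feedback law of [1] with a distance-dependent offset. It is summed over the visible targets, whereas [1] applies it to a soft-max average. The gradient expansion of (3)–(5) with $F=0$ gives (1)–(2) with constant diffusivities, $\tilde k=v_2=\kappa$ and $v_1=\kappa\nabla W$.

We make the following assumptions throughout.

* **(A1)** $d\in\{1,2\}$, $L\ge3$, $N_T,N_H\ge1$, $\kappa>0$ and $D_H\ge D_T>0$.
* **(A2)** The kernel $k\ge0$ is even, Lipschitz and supported in the unit ball, with $\int k=1$. Its Fourier transform satisfies $\hat k(\omega)\ge c_0(1+|\omega|)^{-r_0}$ for some $c_0,r_0>0$. The repulsion of [1] has these properties (see Methods).
* **(A3)** The pattern and the drift are macroscopic:
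$$\rho^*(x,t)=L^{-d}\rho_0\Big(\frac xL,\frac{D_Tt}{L^2}\Big),\qquad F(x,t)=\frac{D_T}{L}F_0\Big(\frac xL,\frac{D_Tt}{L^2}\Big).$$
Here $\rho_0(\cdot,s)$ is a probability density on the unit torus. The functions $\log\rho_0$ and $F_0$ are smooth and, together with each derivative, bounded for $s\ge0$.

No smallness of $\log\rho_0$ or $F_0$ is required. The letters $c,C$ denote positive constants that depend only on $d,k,\rho_0,F_0$.

In this work we prove that rule (5) produces the pattern $\rho^*$, with an error that does not depend on $L$. Several ingredients have precedents. For $v_1=0$, the cancellation of pursuit and evasion in an entropy balance is known [9–11], and equal-strength pursuit between particles is considered in [12]. Measure-preserving drifts built from antisymmetric matrices are standard in sampling [13]. Up to sign, (5) is the Stein variational field of Liu and Wang [14], evaluated at the herders; the joint entropy of that algorithm is studied in [15]. We also use the entropy methods of hydrodynamic limits [16,17] and the idea of correcting an entropy by an auxiliary observable [18]. Our contribution is to find this structure in the decision-making coupling, together with a virial identity that controls the targets' noise uniformly in $L$.

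## II. Results

### A. A conservation law behind decision-driven shepherding

Consider (1)–(2) with constants $\tilde k,v_2>0$ and a static pattern, and choose

$$v_1=v_2\nabla W,\qquad\text{that is,}\qquad \rho^*\propto\exp\Big(-\int^x\frac{v_1}{v_2}\Big).\tag{6}$$

For densities of total masses $N_T$ and $N_H$, define
$$\mathcal E_{\rm field}=\int\rho^{\rm T}\log\frac{\rho^{\rm T}}{N_T\rho^*}+\frac{\tilde k}{v_2}\int\rho^{\rm H}\log\frac{\rho^{\rm H}}{n_H}.$$
The couplings contribute $\mp\tilde k\int(\nabla\rho^{\rm T}+\rho^{\rm T}\nabla W)\cdot\nabla\rho^{\rm H}$ to the time derivatives of the two terms. Hence smooth positive solutions satisfy

$$\frac{d\mathcal E_{\rm field}}{dt}=-\int D^{\rm T}\,\nabla\rho^{\rm T}\cdot\nabla\log\frac{\rho^{\rm T}}{\rho^*}-\frac{\tilde k}{v_2}\int D^{\rm H}\frac{|\nabla\rho^{\rm H}|^2}{\rho^{\rm H}}.\tag{7}$$

Repulsion, pursuit and decision-making together conserve $\mathcal E_{\rm field}$, however strong they are. The first term on the right has no sign, because diffusion tends to erase the pattern. It can nevertheless be controlled.

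**Proposition 1.** *Assume (6), with a static pattern as in (A3) and constant diffusivities $D_H\ge D_T>0$. Every smooth positive solution of (1)–(2) in $d\le2$ satisfies, as long as it exists,*
$$\frac{\mathcal E_{\rm field}(t)}{N_T}\le3e^{-cD_Tt/L^2}\frac{\mathcal E_{\rm field}(0)}{N_T}+C\frac{D_T}{\tilde kn_H}\Big(\frac{v_2n_T}{D_H}+\frac{D_H}{v_2n_T}\Big).$$

Rule (5) is chosen so that the conservation law holds exactly for the agents. Let
$$\mu_t(T,H)=L^{-dN_H}\prod_a\rho^*(T_a,t),\qquad\Psi_{ia}=\kappa\,\mu_t\,k(H_i-T_a).$$
Write $b_a$ for the repulsive velocity in (3), and $\nabla_a,\nabla_i$ for the gradients in $T_a,H_i$. Then

$$\mu_t\,b_a=\sum_i\nabla_i\Psi_{ia},\qquad\mu_t\,u_i=-\sum_a\nabla_a\Psi_{ia}.\tag{8}$$

Each pair has the form of Hamilton's equations, with the herder as the momentum of the target. The current (8) therefore has zero divergence. In particular, for a static pattern and in the limiting case $D_T=0$, $F=0$, the law $\mu$ is exactly stationary for any numbers of agents.

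### B. The agents reach the pattern in boxes of any size

Let $P_t$ be the joint law of all agents. We measure the error by the relative entropy
$$\mathcal E(t)=\int P_t\log\frac{P_t}{\mu_t}.$$
It vanishes exactly when all agents are independent, the targets have density $\rho^*$, and the herders are uniform. Define

$$\eta=\frac{D_T}{n_H}\Big(\frac{1+n_T}{D_H}+\frac{D_H}{\kappa^2n_T}\Big).\tag{9}$$

**Theorem 1.** *Under (A1)–(A3), the system (3)–(5) satisfies, for every initial law of finite entropy and every $t\ge0$,*

$$\frac{\mathcal E(t)}{N_T}\le3e^{-cD_Tt/L^2}\,\frac{\mathcal E(0)}{N_T}+C\eta.\tag{10}$$

*The constants do not depend on $L,N_T,N_H,\kappa,D_T$ or $D_H$.*

The interactions are not divided by the number of agents. The theorem thus covers $L\to\infty$ at fixed densities, range and strength. In this limit the typical number of neighbours stays bounded, and the fluctuations of the forces do not become small.

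The result controls the order parameter of [1,2], the fraction $\chi_A(t)$ of targets in a region $A$.

**Corollary 1.** *Under (A1)–(A3), there is $C_1$, depending also on $n_T,n_H,\kappa,D_T,D_H$ but not on $L$, with the following property. For every initial configuration, every $t\ge C_1L^2\log L$ and every measurable $A\subset\Lambda$,*
$$\mathbb E\Big|\chi_A(t)-\int_A\rho^*(x,t)\,dx\Big|\le C\sqrt{\eta+1/N_T}.$$

### C. Design principles

To obtain *containment* in a region $LA_0$, where $A_0$ is open and nonempty, choose $\rho_0$ with almost all its mass in $A_0$. The region need not be convex or connected. *Expulsion* and *static patterns* are obtained in the same way. A time-dependent $\rho_0$ gives *travelling or deforming patterns*, with speeds of order $D_T/L$.

Equation (9) shows three ways to reach a prescribed accuracy.

* **Add herders.** With all other parameters fixed, $\eta$ is proportional to $1/n_H$. A herder density independent of $L$ suffices, even for weak repulsion and equal noise strengths.
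* **Tune the herders' noise.** If $n_T\ge1$ and $\kappa n_T\ge D_T$, the choice $D_H=\kappa n_T$ gives $\eta\le3D_T/(\kappa n_H)$. The sufficient number of herders then depends on the volume and not on the number of targets.
* **Reduce the targets' noise.** Since $\eta\to0$ as $D_T\to0$, a single herder can arrange any fixed number of sufficiently quiet targets, given enough time.

In each case the same rule also compensates for $F$, without measuring it.

### D. Interacting targets

Now let the pattern be static and $F=0$. Add a force $-\nabla_aU$ to (3), where $U(T_1,\dots,T_{N_T})$ is any Lipschitz energy. This includes the soft exclusion between targets in [1], as well as cohesion. We also allow hard cores. Let $\Omega$ be either all of $\Lambda^{N_T}$ or the set, assumed nonempty, on which all distances between targets exceed some $\sigma>0$.

The goal is now the state that the targets would reach if the potential $D_TW$ acted directly on each of them:

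$$\mu\propto\mathbf 1_\Omega(T)\exp\Big(-\frac{U(T)}{D_T}-\sum_aW(T_a)\Big).\tag{11}$$

In rule (5), replace $\nabla W(T_a)$ by $\nabla W(T_a)+\nabla_aU/D_T$. The rule remains local if the forces have finite range, and (8) still holds. With hard cores, contact forces enter the rule in the same way, and we define the dynamics by the weak equation (26).

Put $f=P_t/\mu$, define $\mathcal E$ relative to this $\mu$, and introduce the Fisher informations

$$I_T=\sum_a\mathbb E|\nabla_a\log f|^2,\quad I_H=\sum_i\mathbb E|\nabla_i\log f|^2,\quad X=\frac{L^2I_T}{N_T},\quad Y=\frac{L^2I_H}{N_H}.\tag{12}$$

We use the same notation in the non-interacting case. Since
$$D_T\nabla_a\log f=D_T\nabla_a\log P_t+\nabla_aU+D_T\nabla W(T_a),$$
the quantity $X$ is the mean square defect in the equilibrium force balance, in units of $(D_T/L)^2$. Without herders, its equilibrium value is the mean of $|L\nabla W|^2$ over the targets, which is of order one.

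Let $\nu=n_T$ if $d=1$. If $d=2$, let $\nu$ be the largest number of targets that a configuration in $\Omega$ can place in a unit disc.

**Theorem 2.** *Assume (A1)–(A3) with a static pattern and $F=0$. There is $C$, depending only on $d,k,\rho_0$, with the following property. If $n_H\ge1$ and $D_Hn_H\ge C\nu D_T$, then for every bounded initial density and every $t\ge L^2/D_T$,*

$$\frac1t\int_0^tX\,ds\le\frac{3L^2}{D_Tt}\,\frac{\mathcal E(0)}{N_T}+\frac C{n_H}\Big(1+\frac{D_TD_H}{\kappa^2n_T}\Big).\tag{13}$$

The constant does not depend on $U$. The condition on $n_H$ is independent of $L$ in one dimension. The same holds for hard discs in two dimensions, where $\nu\le(1+2/\sigma)^2$. For soft particles in two dimensions $\nu=N_T$, and the condition does depend on the size.

## III. Discussion

The coupling $v_1\rho^{\rm H}\rho^{\rm T}$ of [1] has a precise role when $v_2$ is constant and $v_1$ is a gradient. It selects the density $\rho^*$ relative to which the nonreciprocal dynamics conserves entropy. Noise dissipates this entropy, and a small rearrangement of the herders supplies the force that holds the pattern against diffusion. Theorem 1 shows that this mechanism reaches every smooth positive macroscopic pattern, with all correlations between the agents taken into account.

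The results concern rule (5), and do not cover the soft-max rule of [1]. They require the herders to know the targets' response $\kappa k$. The herders do not exclude each other, and their speed is not capped. We do not claim that $\eta$ is optimal. At fixed parameters our sufficient number of herders is extensive, whereas simulations of a cooperative rule suggest a square-root law for containment [2].

For interacting targets we prove force balance rather than closeness in entropy. The latter would follow, in time average, from a logarithmic Sobolev inequality for the targets' Gibbs measure (11) with constant $O(L^2)$, which we do not establish. Other open cases are dimension three, where inequality (15) below fails, and decision fields $v_1$ that are not gradients. The constant $v_1$ that generates spontaneous travelling waves in [1] is of this last kind.

## IV. Methods

### A. Agent-based model and standard tools

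The drift in (3)–(5) is bounded and the noise is nondegenerate, so the equations have a unique solution [19]. For a smooth positive initial density, $P_t$ is the $H^1$ weak solution of the Fokker–Planck equation. It is bounded above and away from zero on bounded time intervals [20]. Thus $\mathcal E$ is absolutely continuous, and the identities below hold for almost every $t$.

It suffices to prove Theorem 1 for such data. Indeed, heat-kernel smoothing approximates any initial law of finite entropy in total variation and in entropy, and relative entropy at time $t$ is lower semicontinuous.

We use the entropy inequality $\mathbb E_Pg\le\mathcal E+\log\mathbb E_\mu e^g$. We also use Hoeffding's bound $\mathbb Ee^\xi\le e^{\ell^2/8}$, for a centred variable with values in an interval of length $\ell$.

The uniform measure on $\Lambda$ satisfies a logarithmic Sobolev inequality with constant $CL^2$. This inequality is stable under bounded perturbations of the log-density and under products [21]. For the product measure $\mu_t$ we obtain

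$$\mathcal E\le CL^2(I_T+I_H).\tag{14}$$

For a probability density $p$ on $\Lambda$, let $J(p)=\int|\nabla p|^2/p$. For $d\le2$, the Sobolev–Poincaré inequality for $W^{1,1}\subset L^2$, scaling and Cauchy–Schwarz give

$$\|p-L^{-d}\|_2^2\le CL^{2-d}\|\nabla p\|_1^2\le CL^{2-d}J(p).\tag{15}$$

For $d=1$ we also have $\|p-L^{-1}\|_\infty^2\le\|p'\|_1^2\le J(p)$.

We check (A2) for $(1-|x|)_+^2$, a classical positive definite function [22]. Its three-dimensional Fourier transform at frequency of modulus $\omega$ is
$$8\pi\,\frac{\omega(2+\cos\omega)-3\sin\omega}{\omega^5},$$
with value $2\pi/15$ at zero. It is positive, because $\omega-3\sin\omega/(2+\cos\omega)$ has derivative $(1-\cos\omega)^2/(2+\cos\omega)^2$. The numerator is at least $\omega-3$, so the transform is at least $c(1+\omega)^{-4}$. The transforms in $d=1,2$ are obtained by integrating out the remaining frequencies, and inherit this bound. Positive combinations with different ranges, as in [1], do so too.

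### B. Entropy balance and virial identity

Let $\varphi_0(\cdot,s)$ be the mean-zero solution on the unit torus of
$$\nabla\cdot(\rho_0\nabla\varphi_0)=\partial_s\rho_0-\Delta\rho_0+\nabla\cdot(\rho_0F_0).$$
It exists because the right side has zero mean. By elliptic regularity, each of its derivatives is bounded uniformly in $s$. Put $\varphi(x,t)=\varphi_0(x/L,D_Tt/L^2)$ and $\mathcal L=\Delta-\nabla W\cdot\nabla$. Then

$$D_T\,\rho^*\mathcal L\varphi=\partial_t\rho^*-D_T\Delta\rho^*+\nabla\cdot(\rho^*F).\tag{16}$$

For a static pattern with $F=0$, $\varphi$ equals $W$ up to a constant.

Let $w$ be the mean-zero solution of $k*w=\varphi$. Its Fourier coefficient of index $j\in\mathbb Z^d$ is that of $\varphi_0$ divided by $\hat k(2\pi j/L)\ge c(1+|j|)^{-r_0}$. The coefficients of $\varphi_0$ and $\partial_s\varphi_0$ decay faster than any power, so

$$|w|+L|\nabla w|+L^2|\nabla^2w|+\frac{L^2}{D_T}|\partial_tw|\le C.\tag{17}$$

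The functions $\varphi$ and $w$ appear only in the proof. The herders do not use them.

**Entropy balance.** We differentiate $\mathcal E$ using the Fokker–Planck equation. The couplings contribute
$$\sum_{i,a}\int(\nabla_i\Psi_{ia}\cdot\nabla_af-\nabla_a\Psi_{ia}\cdot\nabla_if).$$
This vanishes for smooth $f$ by integration by parts, and hence for $f\in H^1$. What remains is
$$\frac{d\mathcal E}{dt}=-D_TI_T-D_HI_H+\sum_a\mathbb E\big[(D_T\nabla W+F)(T_a)\cdot\nabla_a\log f-\partial_t\log\rho^*(T_a)\big].$$
For any smooth vector field $V$,
$$\mathbb E[V(T_a)\cdot\nabla_a\log f]=-\mathbb E\Big[\frac{\nabla\cdot(\rho^*V)}{\rho^*}(T_a)\Big].$$
Together with (16), this gives

$$\frac{d\mathcal E}{dt}=-D_TI_T-D_HI_H-D_T\sum_a\mathbb E\,\mathcal L\varphi(T_a).\tag{18}$$

**Virial identity.** To cancel the last term, consider
$$G=\sum_iw(H_i,t)-\sum_aw(T_a,t).$$
Since $\nabla k$ is odd, the pair $(i,a)$ contributes $\kappa q(H_i,T_a)$ to the drift of $G$, where
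$$q(x,y)=\nabla k(x-y)\cdot\big[\nabla w(x)-\nabla w(y)\big]+k(x-y)\,\nabla W(y)\cdot\nabla w(x).$$
Pursuit and evasion give the two agents the same velocity, so the terms of order $1/L$ cancel. By (17) and integration by parts,

$$|q(x,y)|\le CL^{-2}\,\mathbf 1_{|x-y|\le1},\qquad\int q(x,y)\,dx=-\mathcal L\varphi(y).\tag{19}$$

Write $\langle\cdot\rangle$ for the spatial average over $\Lambda$, and let $\psi(x)=\sum_aq(x,T_a)$. Itô's formula yields

$$\frac d{dt}\mathbb EG=-\kappa n_H\sum_a\mathbb E\,\mathcal L\varphi(T_a)+\kappa R+R_H-R_T,\tag{20}$$

where
$$R=\sum_i\mathbb E\big[\psi(H_i)-\langle\psi\rangle\big],\qquad R_H=\sum_i\mathbb E\,(D_H\Delta w+\partial_tw)(H_i),$$
$$R_T=\sum_a\mathbb E\,(D_T\Delta w+F\cdot\nabla w+\partial_tw)(T_a).$$

### C. Replacing the herders by their mean density

The term $R$ contains the correlations that a mean-field closure would discard. The following two lemmas bound it.

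**Lemma 1.** *Let $g(x)$ be a bounded function that may depend on all target positions. Then*
$$\Big|\sum_i\mathbb E\big[g(H_i)-\langle g\rangle\big]\Big|\le CN_H\sqrt Y\,\big(\mathbb E\langle g^2\rangle\big)^{1/2}.$$

*Proof.* Let $p_i$ be the conditional density of $H_i$ given all other positions. Since $\mu$ does not depend on the herders, $\sum_i\mathbb EJ(p_i)=I_H$. The $i$-th term equals $\mathbb E\int g\,(p_i-L^{-d})$. By (15), its modulus is at most $CL(\mathbb E\langle g^2\rangle)^{1/2}(\mathbb EJ(p_i))^{1/2}$. Finally, $L\sum_i(\mathbb EJ(p_i))^{1/2}\le L\sqrt{N_HI_H}=N_H\sqrt Y$. ∎

**Lemma 2.** *Let $m(x)$ be the number of targets within distance one of $x$. In the setting of Theorem 1,*
$$\mathbb E\langle m^2\rangle\le Cn_T^2\,(1+X+1/n_T).$$

*Proof.* Let $p_a$ be the conditional density of $T_a$ given all other positions. From $\nabla_a\log P=\nabla_a\log f-\nabla W(T_a)$ we get $\sum_a\mathbb EJ(p_a)\le2I_T+CN_T/L^2$. Hence, by (15),
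$$\sum_a\mathbb E\|p_a\|_2^2\le Cn_T(1+X).$$

Let $\beta$ be the indicator of the unit ball, and let $m_a\le m$ be the count with target $a$ omitted. Separating the diagonal terms and conditioning gives
$$\mathbb E\|m\|_2^2=N_T\|\beta\|_1+\sum_a\mathbb E\int(\beta*p_a)\,m_a\le CN_T+C\Big(N_T\sum_a\mathbb E\|p_a\|_2^2\Big)^{1/2}\big(\mathbb E\|m\|_2^2\big)^{1/2}.$$
An inequality $z\le A+B\sqrt z$ implies $z\le2A+B^2$. Thus $\mathbb E\|m\|_2^2\le CN_T+CN_Tn_T(1+X)$. Divide by $L^d$. ∎

By (19), $|\psi|\le CL^{-2}m$. The two lemmas therefore give

$$|R|\le C\,\frac{N_Hn_T}{L^2}\sqrt{Y\,(1+X+1/n_T)}.\tag{21}$$

The function in $R_H$ has zero mean and is bounded by $CD_H/L^2$, because $D_T\le D_H$. Lemma 1 and (17) give

$$|R_H|\le C\,\frac{D_HN_H}{L^2}\sqrt Y,\qquad|R_T|\le C\,\frac{D_TN_T}{L^2}.\tag{22}$$

### D. Convergence to the pattern

*Proof of Theorem 1.* Set
$$\Gamma=\frac{D_TN_T}{L^2},\qquad\alpha=\frac{D_T}{\kappa n_H},\qquad\theta=\frac{D_Tn_T}{D_Hn_H},\qquad\theta'=\frac{D_TD_H}{\kappa^2n_Hn_T}.$$
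Then
$$\eta=\theta+\theta/n_T+\theta',\qquad\alpha=\sqrt{\theta\theta'}\le\eta,\qquad D_TI_T=\Gamma X,\qquad D_HI_H=\Gamma Y/\theta.$$

Define $\mathcal V=\mathcal E-\alpha\,\mathbb EG$. The terms with $\mathcal L\varphi$ in (18) and (20) cancel. By (21) and (22),
$$\frac1\Gamma\frac{d\mathcal V}{dt}\le-X-\frac Y\theta+C\sqrt{Y(1+X+1/n_T)}+C\frac\alpha\theta\sqrt Y+C\alpha.$$
Apply Young's inequality to the two square roots, using $\alpha^2/\theta=\theta'$:
$$\frac1\Gamma\frac{d\mathcal V}{dt}\le-(1-C_2\theta)X-\frac Y{2\theta}+C\eta.$$
Here $C_2$ depends only on $d,k,\rho_0,F_0$.

Suppose first that $C_2\theta\le1/2$. Then $D_H\ge D_T$ and (14) give

$$\frac{d\mathcal V}{dt}\le-\frac{D_T}2(I_T+I_H)+C\Gamma\eta\le-\frac{D_T}{L^2}\big(c\,\mathcal E-CN_T\eta\big).\tag{23}$$

It remains to compare $\mathcal V$ with $\mathcal E$. Under $\mu_t$ the variables $w(H_i)$ are independent, centred and bounded. Apply the entropy inequality and Hoeffding's bound to $\pm2\alpha\sum_iw(H_i)$. This gives

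$$\alpha\Big|\sum_i\mathbb Ew(H_i)\Big|\le\frac{\mathcal E}2+C\alpha^2N_H\le\frac{\mathcal E}2+CN_T\theta',\tag{24}$$

where we used $\alpha^2N_H=N_T\theta'D_T/D_H$. The target part of $\alpha G$ is at most $C\alpha N_T$ in modulus. Hence

$$\tfrac12\mathcal E-CN_T\eta\le\mathcal V\le\tfrac32\mathcal E+CN_T\eta.\tag{25}$$

By the upper bound, (23) holds with $\mathcal V$ in place of $\mathcal E$ on the right, after changing the constants. Grönwall's lemma gives $\mathcal V(t)\le e^{-cD_Tt/L^2}\mathcal V(0)+CN_T\eta$. Applying (25) at times $0$ and $t$ proves (10).

If $C_2\theta>1/2$, we use (18) directly. Its last term is at most $C\Gamma$, so (14) gives $\mathcal E(t)\le e^{-cD_Tt/L^2}\mathcal E(0)+CN_T$. This implies (10), because now $\eta\ge1/(2C_2)$. ∎

*Proof of Corollary 1.* Let $t_0=L^2/D_T$. Let $Q$ be the law at time $t_0$ of the agents started from the same configuration with all drifts removed. Each factor of $Q$ has density at most $CL^{-d}$, so $\log(Q/\mu_{t_0})\le C(N_T+N_H)$.

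By Girsanov's theorem, the entropy of $P_{t_0}$ relative to $Q$ is at most $t_0/(4D_T)$ times the squared supremum norm of the full drift. Therefore
$$\mathcal E(t_0)\le C(N_T+N_H)\Big(1+\frac{\kappa^2L^2}{D_T^2}N_TN_H\Big).$$
At fixed densities this is polynomial in $L$. Theorem 1, applied from time $t_0$, gives $\mathcal E(t)\le CN_T\eta$ for $t\ge C_1L^2\log L$.

Let $\xi=\chi_A-\int_A\rho^*$. Hoeffding's bound gives $\mathbb E_\mu e^{\lambda|\xi|}\le2e^{\lambda^2/(8N_T)}$. The entropy inequality, optimized over $\lambda>0$, yields
$$\mathbb E|\xi|\le\sqrt{\frac{\mathcal E(t)+\log2}{2N_T}}.\qquad∎$$

*Proof of Proposition 1.* Multiplying $\rho^{\rm H}$ by $\tilde k/v_2$ reduces the claim to the case $\tilde k=v_2=\kappa$. Put
$$w=W-\langle W\rangle,\qquad G=\int(\rho^{\rm H}-\rho^{\rm T})w,$$
$$I_T=\int\rho^{\rm T}\Big|\nabla\log\frac{\rho^{\rm T}}{\rho^*}\Big|^2,\qquad I_H=\int\frac{|\nabla\rho^{\rm H}|^2}{\rho^{\rm H}}.$$
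Read expected sums over agents as integrals against the densities. Then (7) is (18). The couplings contribute to $dG/dt$ the term
$$\kappa\int\big[\nabla(\rho^{\rm H}\rho^{\rm T})+\rho^{\rm H}\rho^{\rm T}\nabla W\big]\cdot\nabla w=-\kappa\int\rho^{\rm H}\rho^{\rm T}\mathcal LW.$$
So (20) holds with $R=-\int(\rho^{\rm H}-n_H)\rho^{\rm T}\mathcal LW$.

By (15), $\langle(\rho^{\rm H}-n_H)^2\rangle\le Cn_H^2Y$ and $\langle(\rho^{\rm T})^2\rangle\le Cn_T^2(1+X)$. These give (22), and also (21) without the term $1/n_T$. Inequalities (14) and (24) follow from their one-particle versions, applied to the normalized densities. The proof of Theorem 1 now applies with $\theta+\theta'$ in place of $\eta$. ∎

### E. Interacting targets

Let $\mu$ be given by (11). By (8), the Fokker–Planck equation for $f=P_t/\mu$ has the weak form

$$\begin{aligned}\int g\,\partial_tf\,d\mu={}&-D_T\sum_a\int\nabla_ag\cdot\big(\nabla_af-f\nabla W(T_a)\big)d\mu-D_H\sum_i\int\nabla_ig\cdot\nabla_if\,d\mu\\&+\kappa\sum_{i,a}\int k(H_i-T_a)\big(\nabla_ig\cdot\nabla_af-\nabla_ag\cdot\nabla_if\big)d\mu\end{aligned}\tag{26}$$

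for all $g\in H^1(\Omega\times\Lambda^{N_H})$. With hard cores we take (26) as the definition of the dynamics.

The right side defines a bounded form on $H^1$, whose negative is coercive up to a multiple of the $L^2$ norm. Lions' theorem [23] therefore gives a unique solution for $L^2$ initial data. The last line vanishes whenever $g$ is a function of $f$. Testing with $1$ and with the negative part of $f$ shows that $f\mu$ remains a probability density.

*Proof of Theorem 2.* We keep the notation $\Gamma,\alpha,\theta'$, and take $k*w=W-\langle W\rangle$. Test (26) with $\log(f+\varepsilon)$ and let $\varepsilon\downarrow0$, using monotone and dominated convergence. In time-integrated form, this gives
$$\frac{d\mathcal E}{dt}=-D_TI_T-D_HI_H+D_T\sum_a\mathbb E[\nabla W(T_a)\cdot\nabla_a\log f].$$
Next test with $G_H=\sum_iw(H_i)$:
$$\frac d{dt}\mathbb EG_H=-D_H\sum_i\mathbb E[\nabla w(H_i)\cdot\nabla_i\log f]+\kappa\sum_a\mathbb E\big[(n_H\nabla W+Z)(T_a)\cdot\nabla_a\log f\big].$$
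Here
$$Z=\sum_iZ_i,\qquad Z_i(y)=k(H_i-y)\nabla w(H_i)-L^{-d}\nabla W(y).$$

For $\mathcal V=\mathcal E-\alpha\,\mathbb EG_H$, the terms with $\nabla W$ cancel. Let $S=\sum_a\mathbb E|Z(T_a)|^2$. Young's inequality and the identity $\alpha^2D_HN_H/L^2=\Gamma\theta'$ give

$$\frac{d\mathcal V}{dt}\le-\frac{D_T}2I_T-\frac{D_H}2I_H+C\Gamma\theta'+\frac{D_T}{2n_H^2}S.\tag{27}$$

To bound $S$, write $\|v\|_*^2=\sum_a|v(T_a)|^2$, with inner product $(\cdot,\cdot)_*$. Let $p_i$ be as in Lemma 1, and put $e_i=k*|p_i-L^{-d}|$. We claim that

$$\sum_i\mathbb E\|e_i\|_*^2\le C\nu L^{2-d}I_H.\tag{28}$$

For $d=1$, we have $\|e_i\|_*^2\le N_T\|p_i-L^{-1}\|_\infty^2\le\nu LJ(p_i)$. For $d=2$, Jensen's inequality and (15) give
$$\|e_i\|_*^2\le\int\sum_ak(x-T_a)\,|p_i(x)-L^{-2}|^2dx\le C\nu J(p_i).$$
Taking expectations and summing over $i$ proves (28).

Let $\bar Z_i$ be the conditional expectation of $Z_i$ given all positions except $H_i$. Since $k*\nabla w=\nabla W$, we have $\bar Z_i=k*\big((p_i-L^{-d})\nabla w\big)$, so $|\bar Z_i|\le Ce_i/L$. The field $Z-Z_i$ does not depend on $H_i$, and $\mathbb E(\bar Z_i,Z_i)_*=\mathbb E\|\bar Z_i\|_*^2\ge0$. Therefore
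$$S=\sum_i\mathbb E\|Z_i\|_*^2+\sum_i\mathbb E(\bar Z_i,Z-Z_i)_*\le\sum_i\mathbb E\|Z_i\|_*^2+\Big(N_H\sum_i\mathbb E\|\bar Z_i\|_*^2\Big)^{1/2}\sqrt S.$$
With (28), this gives $S\le2\sum_i\mathbb E\|Z_i\|_*^2+C\nu n_HI_H$.

For the diagonal terms, $|Z_i(y)|^2\le CL^{-2}\big(k(H_i-y)+L^{-d}\big)$. The conditional expectation of $k(H_i-y)$ is at most
$$L^{-d}+e_i(y)\le2L^{-d}+L^de_i(y)^2.$$
By (28), $\sum_i\mathbb E\|Z_i\|_*^2\le Cn_HN_T/L^2+C\nu I_H$. Since $n_H\ge1$, we conclude that
$$S\le Cn_H\big(N_T/L^2+\nu I_H\big).$$

Insert this in (27). The hypothesis $D_Hn_H\ge C\nu D_T$, with $C$ large enough, absorbs the term with $I_H$. This leaves
$$\frac{d\mathcal V}{dt}\le-\frac\Gamma2X+C\Gamma\Big(\theta'+\frac1{n_H}\Big).$$
The herders are still independent and uniform under $\mu$, so (24) applies. It gives $\mathcal V(0)-\mathcal V(t)\le\frac32\mathcal E(0)+CN_T\theta'$. Integrate over $[0,t]$, divide by $\Gamma t/2$, and use $\Gamma t\ge N_T$. This is (13). ∎
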